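# THE EXACT COMPLEXITY OF RESIDUAL METHODS FOR THE SFPMOS PROBLEM, WITH OR WITHOUT OPERATOR NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the consistent split feasibility problem with multiple output sets in real Hilbert spaces, and methods that access the output sets only through the residuals $A_ix-P_{Q_i}(A_ix)$. For every $n\ge1$, in dimension greater than $n$, we determine the smallest residual that such a method can guarantee after $n$ evaluations. Relative to the operator norm and the initial distance, it equals $1/\tau_n$, where $\tau_n=\sqrt2\,n+O(\log n)$ is given by a recursion. We then construct a hybrid projection method that attains this value for all $n$ simultaneously, uses neither operator norms nor a line search, and converges strongly to the solution nearest to the initial point.

**Keywords.** Hybrid projection method; Lower bound; Oracle complexity; Split feasibility problem; Variable stepsize.

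## 1. INTRODUCTION

Let $H,H_1,\dots,H_N$ be real Hilbert spaces, let $A_i:H\to H_i$ be bounded linear mappings, and let $C\subset H$ and $Q_i\subset H_i$ be closed convex sets. The split feasibility problem with multiple output sets (SFPMOS) of Reich, Truong and Mai [19] asks for a point of
$$\mathscr S=C\cap\bigcap_{i=1}^NA_i^{-1}(Q_i).$$
For $N=1$ this is the split feasibility problem of Censor and Elfving [3]. Throughout, the problem is assumed consistent, that is, $\mathscr S\neq\emptyset$. With $Q_0=C$ and $A_0=I$, put
$$Ax=(A_0x,\dots,A_Nx),\qquad Q=Q_0\times\dots\times Q_N,\qquad V(x)=Ax-P_Q(Ax).$$
We call $V(x)$ the *residual* at $x$. It vanishes exactly on $\mathscr S$. For an initial point $x_0$, write $x^\dagger=P_{\mathscr S}(x_0)$ and $R=\|x_0-x^\dagger\|$.

Byrne's CQ method [2] and its extension in [19] take projected gradient steps built from these residuals, and they converge weakly. Xue and Cui [20] identified $\mathscr S$ with the fixed point set of $I-rA^*V$ and applied Haugazeau's scheme [9]. With $g_n=A^*V(x_n)$, their iteration is
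$$x_{n+1}=P_{\{u:\ \langle g_n,x_n-u\rangle\ge r_n\|g_n\|^2,\ \ \langle x_n-x_0,u-x_n\rangle\ge0\}}(x_0).\tag{1.1}$$
They proved that $x_n\to x^\dagger$ under either of the rules
$$\text{(a)}\quad 0<r\le r_n\le\frac1{\sum_{i=0}^N\|A_i\|^2},\qquad\qquad\text{(b)}\quad r_n=\frac{\|V(x_n)\|^2}{\|g_n\|^2}.\tag{1.2}$$
Rule (b), of the kind introduced by López et al. [13], requires no operator norm. Two questions arise. How small a residual can any method guarantee after $n$ evaluations of $V$? How much is lost if the method must also converge strongly and do without the norms?

Earlier work indicates the order of magnitude. The function $\frac12\|V\|^2$ is convex with $\|A\|^2$-Lipschitz gradient. If $\|A\|$ is known, the optimized gradient method of Kim and Fessler [11] therefore gives a residual of at most $(\sqrt2+o(1))\|A\|R/n$. Drori [6] proved that this method is exactly optimal on the larger class of all smooth convex functions. Accelerated level methods [5, 12] and recent parameter-free methods [10] reach optimal orders without a smoothness constant, but they are not known to attain the optimal constants.

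The lower bounds known to us for feasibility residuals come from linear problems. For linear equations the critical value is the Chebyshev bound $\|A\|R/(2n+1)$; see Nemirovsky [15]. For two affine subspaces, Han et al. [8] found exact values for several projection oracles and studied the cost of not knowing the principal angles. Related results are the exact complexity of nonexpansive fixed point problems [18] and Pang's rates for Haugazeau's scheme [17].

We answer both questions exactly. Define $k_0=0$ and positive numbers $k_1,k_2,\dots$ by
$$k_{n+1}(2k_{n+1}+1)=\frac{4(k_n+1)^3}{2k_n+1},\qquad\text{and put}\qquad p_n=k_n(2k_n+1),\quad\tau_n=1+\sqrt{p_n}.\tag{1.3}$$
Thus $\tau_1=3$, $\tau_2\approx4.52$, $\tau_3\approx6.00$ and $\tau_n\sim\sqrt2\,n$. When $\dim H>n$, the best guarantee obtainable from $n$ evaluations of $V$ is
$$\|V(y_n)\|\le\frac{\|A\|R}{\tau_n}.\tag{1.4}$$
The constant cannot be lowered even if the operators are completely known. In infinite dimensions, randomization and parallel evaluations do not lower it either. On the other hand, one method satisfies (1.4) for every $n$, converges strongly to $x^\dagger$, and uses no norm and no additional evaluation. So nothing is lost in the second question.

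Asymptotically, (1.4) is half the bound of the optimized gradient method and $\sqrt2$ times the Chebyshev bound. The restriction to evaluations of $V$ matters: a method that knows $\|A\|$ and projects points outside the range of $A$ can reach the Chebyshev bound.

Section 2 contains the model and some lemmas, and Section 3 proves the lower bound. Sections 4 and 5 attain it with constant and with variable stepsizes, respectively. Section 6 shows that (1.1) cannot guarantee a better order than $n^{-1/2}$, and justifies the remark on points outside the range of $A$.

## 2. PRELIMINARIES

We first describe the methods under consideration.

**Definition 2.1.** A *residual method with $n$ evaluations* may use $x_0$, $R$, $C$ and all the operators $A_i$. It chooses points $u_0,\dots,u_{n-1}\in H$ one after another, learns $V(u_j)$ after choosing $u_j$, and returns a point $y\in H$. Each choice is an arbitrary function of the information received so far.

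A *randomized residual method with $n$ rounds* may evaluate $V$ at finitely many points simultaneously in each round, and its choices may depend measurably on a random seed.

We use standard facts on metric projections from [1]. For the sequence (1.3), put
$$a_n=2(k_n+1),\qquad\alpha_n=\frac{a_n}{2k_n+1}.$$
Direct substitution gives
$$\alpha_np_n=a_nk_n,\qquad p_{n+1}=a_n^2-\alpha_n^2p_n=\frac{k_n+1}{2k_n+1}\,a_n^2.\tag{2.1}$$
In particular, $p_{n+1}\ge a_n^2/2$ and $k_{n+1}\le\sqrt{p_{n+1}}\le a_n$.

**Lemma 2.2.** *We have $n\le k_n\le n+\frac14\ln(4n+1)$, and hence $\tau_n=\sqrt2\,n+O(\log n)$. Moreover, $\tau_n<2n+1$ for $n\ge2$.*

*Proof.* Let $\phi(k)=k(2k+1)$. Then (1.3) reads
$$\phi(k_{n+1})=\phi(k_n+1)+\frac{k_n+1}{2k_n+1}.$$
By convexity of $\phi$, we get $0<k_{n+1}-k_n-1\le1/(4k_n+5)$. Summation gives the first assertion. For $n\ge1$, the same identity gives $p_{n+1}<p_n+4k_n+4\le(\sqrt{p_n}+2)^2$. Since $\tau_1=3$, the last assertion follows. □

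For $x,u\in H$, $\lambda\ge0$ and $v$ in the product space, define
$$\ell_x(u)=\langle A^*V(x),x-u\rangle-\|V(x)\|^2,\qquad q_\lambda(v)=\lambda\|v\|^2-\lambda^2\|A^*v\|^2.$$
The projection inequality says that $\langle V(x),b-Ax+V(x)\rangle\le0$ for all $b\in Q$. Taking $b=Au$ and $b=Ax'-V(x')$, we obtain
$$\ell_x(u)\ge0\qquad(u\in\mathscr S),\tag{2.2}$$
$$\langle A^*V(x),x-x'\rangle\ge\|V(x)\|^2-\langle V(x),V(x')\rangle\qquad(x'\in H).\tag{2.3}$$

The next lemma describes one step of our methods. It places no upper bound on $\lambda$.

**Lemma 2.3.** *Let $n\ge0$, $\lambda\ge0$ and $x,x',u\in H$. Put $v=V(x)$, $v'=V(x')$ and $c=(1+k_n)x-k_n(x'-\lambda A^*v')$. Then*
$$\|u-c\|^2+p_nq_\lambda(v')\ge\|u-c+a_n\lambda A^*v\|^2+p_{n+1}q_\lambda(v)+2a_n\lambda\ell_x(u)+p_nq_\lambda(\alpha_nv-v').$$

*Proof.* Let $[v,v']=\lambda\langle v,v'\rangle-\lambda^2\langle A^*v,A^*v'\rangle$ be the bilinear form of $q_\lambda$. Since $c-u=(x-u)+k_n(x-x')+k_n\lambda A^*v'$, inequality (2.3) gives
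$$\lambda\langle A^*v,c-u\rangle\ge\lambda\ell_x(u)+(1+k_n)\lambda\|v\|^2-k_n[v,v'].$$
Consequently,
$$\|u-c\|^2-\|u-c+a_n\lambda A^*v\|^2\ge2a_n\lambda\ell_x(u)+a_n^2q_\lambda(v)-2a_nk_n[v,v'].$$
Add $p_nq_\lambda(v')$ to both sides. By (2.1),
$$a_n^2q_\lambda(v)-2a_nk_n[v,v']+p_nq_\lambda(v')=p_{n+1}q_\lambda(v)+p_nq_\lambda(\alpha_nv-v').\qquad\square$$

**Lemma 2.4.** *Let $0<\lambda\le\|A\|^{-2}$, $\kappa\ge0$, $x,y\in H$ and $u\in\mathscr S$. Put $v=V(x)$ and $c=(1+\kappa)y-\kappa(x-\lambda A^*v)$. Then*
$$\lambda(1+\kappa)^2\|V(y)\|^2\le\|u-c\|^2+\kappa^2q_\lambda(v).$$

*Proof.* Expanding the squares and using $\lambda\|Ad\|^2\le\|d\|^2$, we see that for all $d$ and $\zeta$,
$$\lambda\|Ad+\zeta\|^2\le\|d+\lambda A^*\zeta\|^2+q_\lambda(\zeta).\tag{2.4}$$
The point $(Au+\kappa(Ax-v))/(1+\kappa)$ belongs to $Q$. Hence $(1+\kappa)\|V(y)\|\le\|Ad+\kappa v\|$, where $d=(1+\kappa)y-\kappa x-u$. Now apply (2.4) with $\zeta=\kappa v$. □

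Both of our methods compute points $z_n$ and $w_n$ from $V(x_n)$ and then set
$$x_{n+1}=\frac{z_n+k_{n+1}w_n}{1+k_{n+1}},\qquad y_{n+1}=\frac{z_n+\sqrt{p_{n+1}}\,w_n}{1+\sqrt{p_{n+1}}}.\tag{2.5}$$
The output after $n$ evaluations is $y_n$. The following variant of [20, Lemma 2.6] will give strong convergence.

**Lemma 2.5.** *Suppose that (2.5) holds and that*

1. $\|z_n-x_0\|\le R$ *for all* $n$;
2. $a_n\|w_n-x_n\|\to0$;
3. $V(y_n)\to0$.

*Then $\{y_n\}$ converges strongly to $x^\dagger$.*

*Proof.* Let $\theta_n=2/a_n$. By Lemma 2.2, $\sum\theta_n=\infty$. For each $\varepsilon>0$ and all large $n$,
$$\|w_n-x_0\|\le(1-\theta_n)\|w_{n-1}-x_0\|+\theta_n(R+\varepsilon).$$
Thus $\limsup\|w_n-x_0\|\le R$, and so $\limsup\|y_n-x_0\|\le R$.

The function $\|V(\cdot)\|$ is convex and continuous, so every weak cluster point of $\{y_n\}$ lies in $\mathscr S$. Such a point is within distance $R$ of $x_0$ and must equal $x^\dagger$. Therefore $y_n\rightharpoonup x^\dagger$, and
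$$\limsup_n\|y_n-x^\dagger\|^2=\limsup_n\big(\|y_n-x_0\|^2-2\langle y_n-x_0,x^\dagger-x_0\rangle+R^2\big)\le0.\qquad\square$$

## 3. LOWER BOUND FOR RESIDUAL METHODS

We use the resisting oracle technique of Nemirovsky and Yudin [16]. The output set will be the epigraph of a maximum of $n+1$ affine functions, with slopes chosen so that one evaluation uncovers only one of them.

Fix $n\ge1$, $R>0$ and $\theta\in(0,1]$. Put
$$\gamma_j=(2k_j+1)^{-1/2}\quad(0\le j<n),\qquad\gamma_n=p_n^{-1/4}.$$
All these numbers lie in $(0,1]$. For $0\le j\le n$, define
$$t_j=\frac{t_{j-1}}{1+\gamma_j^2},\qquad\xi_j=\frac{\theta^jt_{j-1}}{\gamma_j},$$
where $t_{-1}>0$ is chosen so that $\sum_{j=0}^n\xi_j^2=R^2$. Let $\delta=\frac12(1-\theta)\theta^nt_{n-1}$. Given orthonormal vectors $e_0,\dots,e_n\in H$, set
$$D_j=\{(x,t)\in H\times\mathbb R:\ t\ge\gamma_i(\xi_i-\langle x,e_i\rangle)\ \text{ for }0\le i\le j\}.$$
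Note that $D_j$ depends only on $e_0,\dots,e_j$.

**Lemma 3.1.** (1) *Let $0\le j<n$. If $\langle x,e_j\rangle\le\delta$ and $\langle x,e_i\rangle\ge-\delta$ for all $i>j$, then $P_{D_n}(x,0)=P_{D_j}(x,0)$.*

(2) *If $\langle y,e_n\rangle\le\delta$, then $\operatorname{dist}((y,0),D_n)\ge\theta^{n+1}R/\tau_n$.*

*Proof.* (1) Let $(x',t)=P_{D_j}(x,0)$. There are multipliers $\nu_i\ge0$ such that
$$(x',t)=(x,0)+\sum_{i\le j}\nu_i(\gamma_ie_i,1).$$
In particular, $\nu_j\le t$. The constraint with index $j$ gives
$$t\ge\gamma_j(\xi_j-\delta-\gamma_j\nu_j)\ge\theta^jt_{j-1}-\delta-\gamma_j^2t,$$
whence $t\ge\theta^jt_j-\delta$. For $i>j$ we have $\langle x',e_i\rangle=\langle x,e_i\rangle$, so
$$\gamma_i(\xi_i-\langle x',e_i\rangle)\le\theta^it_{i-1}+\delta\le\theta^{j+1}t_j+\delta\le\theta^jt_j-\delta\le t.$$
Thus $(x',t)\in D_n\subset D_j$, which proves (1).

(2) For $j<n$ we have $t_{j-1}=\alpha_jt_j$, and therefore
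$$p_jt_{j-1}^2+\frac{t_{j-1}^2}{\gamma_j^2}=(k_j+1)(2k_j+1)\alpha_j^2t_j^2=p_{j+1}t_j^2.$$
Since $p_0=0$, summation gives
$$R^2\le\sum_{j=0}^n\frac{t_{j-1}^2}{\gamma_j^2}=(p_n+\sqrt{p_n})\,t_{n-1}^2=\frac{\tau_n^2t_{n-1}^2}{1+\gamma_n^2}.$$
The distance from $(y,0)$ to the half-space with index $n$ is at least
$$\frac{\theta^nt_{n-1}-\delta}{\sqrt{1+\gamma_n^2}}\ge\frac{\theta^{n+1}t_{n-1}}{\sqrt{1+\gamma_n^2}}\ge\frac{\theta^{n+1}R}{\tau_n}.\qquad\square$$

**Theorem 3.2.** *Let $n,N\ge1$ and $M,R>0$. Take $x_0=0$, $C=H$, $H_1=H\times\mathbb R$ and $A_1x=(Mx,0)$, and take $A_i=0$, $Q_i=H_i$ for $i\ge2$. Thus $\|A\|^2=\sum_{i=0}^N\|A_i\|^2=1+M^2$.*

(1) *Let $\dim H>n$. For every residual method with $n$ evaluations, there is a polyhedron $Q_1$ such that $\operatorname{dist}(x_0,\mathscr S)=R$ and the output satisfies $\|V(y)\|\ge MR/\tau_n$.*

(2) *Let $\dim H=\infty$ and $0<\varepsilon<1$. For every randomized residual method with $n$ rounds, there is a polyhedron $Q_1$ such that $\operatorname{dist}(x_0,\mathscr S)=R$ and $\|V(y)\|\ge(1-\varepsilon)MR/\tau_n$ with probability at least $1-\varepsilon$.*

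*Proof.* We take $Q_1=MD_n$ for suitable $e_0,\dots,e_n$. Then
$$\mathscr S=\{x:\langle x,e_i\rangle\ge\xi_i\ \text{ for }0\le i\le n\},$$
so $\operatorname{dist}(0,\mathscr S)=R$. The only nonzero component of $V(x)$ is $M\big((x,0)-P_{D_n}(x,0)\big)$. Consider the *simulated run* in which evaluation (or round) $j$ is answered with $D_j$ in place of $D_n$, for $0\le j<n$.

(1) Take $\theta=1$, so that $\delta=0$, and write $u_n=y$. In the simulated run, $u_j$ depends only on $e_0,\dots,e_{j-1}$. We may therefore choose a unit vector $e_j$ orthogonal to these, such that
$$u_j\in\operatorname{span}\{e_0,\dots,e_j\},\qquad\langle u_j,e_j\rangle\le0.$$
By Lemma 3.1(1), all simulated answers are the true ones. Lemma 3.1(2) gives the bound.

(2) Take $\theta<1$ with $\theta^{n+1}\ge1-\varepsilon$, so that $\delta>0$. Let $\{f_m\}$ be an orthonormal sequence in $H$, and suppose that $e_0,\dots,e_{j-1}$ have been chosen from it. Let $X_j$ be the finite random set of points chosen in rounds $0,\dots,j$ of the simulated run, where the output counts as round $n$. This set depends only on the seed and on $e_0,\dots,e_{j-1}$.

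For every seed, $\max_{x\in X_j}|\langle x,f_m\rangle|\to0$ as $m\to\infty$. Hence there is an unused, nonrandom index $m$ for which this maximum is at most $\delta$ with probability at least $1-\varepsilon/(n+1)$. Put $e_j=f_m$.

With probability at least $1-\varepsilon$, all these $n+1$ events occur. In that case Lemma 3.1 shows that the simulated run is the true run and that its output obeys the stated bound. □

## 4. OPTIMAL METHOD WITH CONSTANT STEPSIZES

From now on we write
$$v_n=V(x_n),\qquad g_n=A^*v_n,\qquad\ell_n=\ell_{x_n},\qquad\mathscr E_n=\{u\in H:\ell_n(u)\ge0\}.$$
By (2.2), $\mathscr S\subset\mathscr E_n$. This is the half-space that (1.1) uses under rule (1.2)(b). We keep it, but we no longer evaluate $V$ at the projection of $x_0$. This layout comes from accelerated level methods [5, 12]. The weights (1.3) come from optimizing the one-step inequality, in the spirit of [7, 11].

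**Algorithm 4.1.** Choose $x_0\in H$ and $r>0$, and put $z_{-1}=x_0$. For $n\ge0$, compute
$$\begin{cases}\mathscr F_n=\{u\in H:\langle z_{n-1}-x_0,u-z_{n-1}\rangle\ge0\},\\ z_n=P_{\mathscr E_n\cap\mathscr F_n}(x_0),\\ w_n=x_n-rg_n,\end{cases}$$
and define $x_{n+1}$ and $y_{n+1}$ by (2.5).

**Theorem 4.2.** *If the SFPMOS is consistent and $0<r\le\|A\|^{-2}$, then Algorithm 4.1 is well defined, $\{y_n\}$ converges strongly to $x^\dagger$, and*
$$\|V(y_n)\|\le\frac{R}{\sqrt r\,\tau_n}\qquad(n\ge1).$$

*Proof.* By translation, assume $x_0=0$. If $\mathscr S\subset\mathscr F_n$, then $z_n$ exists, and the projection inequality gives $\mathscr S\subset\mathscr F_{n+1}$. Since $\mathscr F_0=H$, the algorithm is well defined.

Put $\Delta_n=z_n-z_{n-1}$. From $z_n\in\mathscr F_n$ and $x^\dagger\in\mathscr F_{n+1}$ we get
$$\|\Delta_n\|^2\le\|z_n\|^2-\|z_{n-1}\|^2,\qquad\|x^\dagger-z_n\|^2+\|z_n\|^2\le R^2.\tag{4.1}$$
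Apply Lemma 2.3 with $\lambda=r$, $x=x_n$, $x'=x_{n-1}$ and $u=z_n$. For $n=0$ the point $x'$ is irrelevant, because $k_0=p_0=0$. Here $c=z_{n-1}$, $q_r\ge0$ and $\ell_n(z_n)\ge0$, so
$$\|\Delta_n\|^2+p_nq_r(v_{n-1})\ge\|\Delta_n+a_nrg_n\|^2+p_{n+1}q_r(v_n).$$
Summing and using (4.1), we obtain
$$p_{n+1}q_r(v_n)+\sum_{j=0}^n\|\Delta_j+a_jrg_j\|^2\le\sum_{j=0}^n\|\Delta_j\|^2\le\|z_n\|^2\le R^2.\tag{4.2}$$
Lemma 2.4 with $\kappa=\sqrt{p_{n+1}}$ now yields
$$r\tau_{n+1}^2\|V(y_{n+1})\|^2\le\|x^\dagger-z_n\|^2+p_{n+1}q_r(v_n)\le R^2.$$
Finally, (4.2) implies $a_nrg_n\to0$, so Lemma 2.5 applies. □

## 5. OPTIMAL METHOD WITH VARIABLE STEPSIZES

Theorem 4.2 gives (1.4) only for $r=\|A\|^{-2}$. To dispense with the norm, we run the preceding argument for a whole interval of values of $\lambda$ at once. This is possible because $q_\lambda(v)+(\lambda-r)^2\|A^*v\|^2$ is an *affine* function of $\lambda$, so the stepsize has to be checked only at the two ends of the interval.

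Define
$$\rho(v)=\frac{\|v\|^2}{\|A^*v\|^2},$$
with $\rho(v)=\infty$ if $A^*v=0$. Then $\rho(v)\ge\|A\|^{-2}$, and $q_\lambda(v)\ge0$ whenever $0\le\lambda\le\rho(v)$.

**Algorithm 5.1.** Choose $x_0\in H$. If $v_0=0$, put $y_n=x_0$ for all $n$. Otherwise put $z_{-1}=x_0$, $\mathscr E_{-1}=\mathscr F_0=H$ and $\lambda_0=\rho(v_0)$. For $n\ge0$, compute
$$\begin{cases}\lambda_n=\min\{\lambda_{n-1},\ \rho(v_n),\ \rho(\alpha_nv_n-v_{n-1})\}&(\text{if }n\ge1),\\ z_n=P_{\mathscr E_{n-1}\cap\mathscr E_n\cap\mathscr F_n}(x_0),\\ s_n=\|z_n-z_{n-1}\|/(a_n\|g_n\|)&(s_n=0\text{ if }g_n=0),\\ r_n=\max\{s_n,\ \lambda_n-s_n\},\\ w_n=x_n-r_ng_n,\\ \mathscr F_{n+1}=\{u\in H:\langle z_n-x_0+a_ns_ng_n,\ u-z_n\rangle\ge0\},\end{cases}$$
and define $x_{n+1}$ and $y_{n+1}$ by (2.5).

Since $A^*(\alpha_nv_n-v_{n-1})=\alpha_ng_n-g_{n-1}$, an iteration applies each of $A_i$, $A_i^*$ and $P_{Q_i}$ once. It also projects onto an intersection of at most three half-spaces. The number of stored vectors does not grow with $n$.

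**Theorem 5.2.** *If the SFPMOS is consistent, then Algorithm 5.1 is well defined, $\{y_n\}$ converges strongly to $x^\dagger$, and*
$$\|V(y_n)\|\le\frac{\|A\|R}{\tau_n}\qquad(n\ge1).$$

*Proof.* We may assume that $v_0\ne0$ and, by translation, that $x_0=0$. By (2.2), $g_n=0$ implies $v_n=0$. Hence $\lambda_0<\infty$, and the numbers $\lambda_n$ are nonincreasing and at least $\|A\|^{-2}$. Put $U_n=\mathscr E_n\cap\mathscr F_{n+1}$ and $\Delta_n=z_n-z_{n-1}$.

**Step 1.** We show that $z_n$ exists, that $\mathscr S\subset U_n$ and $z_n=P_{U_n}(0)$, and that
$$s_n\ell_n(z_n)=0,\qquad\|\Delta_n\|=a_ns_n\|g_n\|,\tag{5.1}$$
$$\|u\|^2\ge\|u-z_n\|^2+\|z_n\|^2+2a_ns_n\ell_n(u)\qquad(u\in U_n).\tag{5.2}$$

Assume that $\mathscr S\subset U_{n-1}$ and $z_{n-1}=P_{U_{n-1}}(0)$, which is true for $n=0$. Then $z_n=P_{U_{n-1}\cap\mathscr E_n}(0)$ exists. If $g_n=0$, then $\ell_n\equiv0$, $z_n=z_{n-1}$ and $s_n=0$, and the assertions follow from the projection inequality.

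Let $g_n\ne0$. As the constraints are affine and finite in number, there is a multiplier $\nu\ge0$ with $\nu\ell_n(z_n)=0$ and
$$\langle z_n+\nu g_n,u-z_n\rangle\ge0\qquad(u\in U_{n-1}).$$
This means that $z_n=P_{U_{n-1}}(-\nu g_n)$. Since projections are nonexpansive, $\|\Delta_n\|\le\nu\|g_n\|$, that is, $a_ns_n\le\nu$. This proves (5.1).

For $u\in\mathscr S$, the inequality $\langle z_n+\mu g_n,u-z_n\rangle\ge0$ holds for $\mu=0$ and for $\mu=\nu$. It therefore holds for $\mu=a_ns_n$, and so $\mathscr S\subset U_n$. Next, note that
$$\langle g_n,u-z_n\rangle=\ell_n(z_n)-\ell_n(u).\tag{5.3}$$
For $u\in\mathscr F_{n+1}$, (5.1) and (5.3) give $\langle z_n,u-z_n\rangle\ge a_ns_n\ell_n(u)$, which is (5.2). Since $z_n\in U_n$, (5.2) implies $z_n=P_{U_n}(0)$. This completes the induction.

Taking $u=x^\dagger$ and $u=z_{n+1}$ in (5.2), we also find that $\|z_n\|\le R$ and $\sum\|\Delta_n\|^2\le R^2$.

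**Step 2.** Define the affine function $\Phi_n$ and the number $\eta_n$ by
$$\Phi_n(\lambda)=p_{n+1}\big(q_\lambda(v_n)+(\lambda-s_n)^2\|g_n\|^2\big)+2a_n\lambda\ell_n(z_n),\qquad\eta_n=\|z_n\|^2-\max_{[0,\lambda_n]}\Phi_n.$$
Let $\lambda\in[0,\lambda_n]$, $\kappa\in[0,a_n]$, $u\in U_n$ and $d=(r_n-\lambda)g_n$. We claim that
$$\|u-z_n+\kappa d\|^2+(p_{n+1}-\kappa^2)\|d\|^2+p_{n+1}q_\lambda(v_n)\le\|u\|^2-\eta_n.\tag{5.4}$$

By (5.3), the left side equals $\|u-z_n\|^2+2\kappa(\lambda-r_n)\ell_n(u)+\Psi(\lambda)$, where
$$\Psi(\lambda)=p_{n+1}\big(q_\lambda(v_n)+(\lambda-r_n)^2\|g_n\|^2\big)+2\kappa(r_n-\lambda)\ell_n(z_n).$$
We have $\ell_n(u)\ge0$ and $\lambda-r_n\le s_n$, so $\kappa(\lambda-r_n)\ell_n(u)\le a_ns_n\ell_n(u)$. In view of (5.2), it remains to prove that $\Psi(\lambda)\le\max_{[0,\lambda_n]}\Phi_n$.

If $s_n\ge\lambda_n/2$, then $r_n=s_n>0$. By (5.1), $\ell_n(z_n)=0$, and so $\Psi=\Phi_n$.

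If $s_n<\lambda_n/2$, then $r_n=\lambda_n-s_n>s_n$. Since $q_{\lambda_n}(v_n)\ge0$ and $\ell_n(z_n)\ge0$,
$$\Psi(0)=p_{n+1}(\lambda_n-s_n)^2\|g_n\|^2+2\kappa r_n\ell_n(z_n)\le\Phi_n(\lambda_n),$$
$$\Psi(\lambda_n)\le p_{n+1}\big(q_{\lambda_n}(v_n)+s_n^2\|g_n\|^2\big)\le\Phi_n(\lambda_n).$$
As $\Psi$ is affine, (5.4) follows.

**Step 3.** We show that
$$0\le\eta_0\le\eta_1\le\dots\le R^2.\tag{5.5}$$

Let $\lambda\in[0,\lambda_n]$ and $b=\Delta_n+a_n\lambda g_n$. By (5.1),
$$\|b\|\ge a_n|\lambda-s_n|\,\|g_n\|.\tag{5.6}$$
For $n=0$, we have $p_1=a_0^2=4$. Lemma 2.3 with $u=z_0$, together with (5.6), gives $\|z_0\|^2\ge\Phi_0(\lambda)$. Thus $\eta_0\ge0$.

Let $n\ge1$ and $d=(r_{n-1}-\lambda)g_{n-1}$. By (2.5),
$$c:=(1+k_n)x_n-k_n(x_{n-1}-\lambda g_{n-1})=z_{n-1}-k_nd.$$
Apply (5.4) at index $n-1$ with $u=z_n$ and $\kappa=k_n$, and then apply Lemma 2.3. Since $q_\lambda(\alpha_nv_n-v_{n-1})\ge0$, we get
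$$\begin{aligned}\|z_n\|^2-\eta_{n-1}&\ge\|z_n-c\|^2+p_nq_\lambda(v_{n-1})+(p_n-k_n^2)\|d\|^2\\&\ge\|b+k_nd\|^2+(p_n-k_n^2)\|d\|^2+p_{n+1}q_\lambda(v_n)+2a_n\lambda\ell_n(z_n).\end{aligned}$$
By (2.1),
$$\|b+k_nd\|^2+(p_n-k_n^2)\|d\|^2=\frac{p_{n+1}}{a_n^2}\|b\|^2+\frac{k_n}{2k_n+1}\|b+(2k_n+1)d\|^2.$$
Using (5.6) and $k_n\ge1$, we conclude that
$$\Phi_n(\lambda)+\tfrac13\|b+(2k_n+1)d\|^2\le\|z_n\|^2-\eta_{n-1}.\tag{5.7}$$
As $\lambda\in[0,\lambda_n]$ was arbitrary, $\eta_n\ge\eta_{n-1}$. Also $\eta_n\le\|z_n\|^2\le R^2$, because $\Phi_n(0)\ge0$.

**Step 4.** We prove the residual bound. In (5.4) take $\lambda=\|A\|^{-2}$, $\kappa=\sqrt{p_{n+1}}$ and $u=x^\dagger$. By (2.5),
$$(1+\kappa)y_{n+1}-\kappa(x_n-\lambda g_n)=z_n-\kappa d.$$
Hence Lemma 2.4, (5.4) and (5.5) give
$$\frac{\tau_{n+1}^2}{\|A\|^2}\|V(y_{n+1})\|^2\le\|x^\dagger-z_n+\kappa d\|^2+p_{n+1}q_\lambda(v_n)\le R^2.$$

**Step 5.** We prove strong convergence. Put $G_n=a_n\|g_n\|$, so that $s_nG_n=\|\Delta_n\|\to0$. Since
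$$a_n\|w_n-x_n\|=r_nG_n\le\|\Delta_n\|+\lambda_nG_n,$$
Lemma 2.5 reduces the task to showing that $\lambda_nG_n\to0$. The sequence $\{G_n\}$ is bounded, because $\lambda_n\ge\|A\|^{-2}$ and
$$\tfrac12(\lambda_nG_n-\|\Delta_n\|)^2\le\Phi_n(\lambda_n)\le R^2.$$

If $s_n\ge\lambda_n/2$, then $\lambda_nG_n\le2\|\Delta_n\|$.

Suppose that $s_n<\lambda_n/2$ and $n\ge1$. Then $\Phi_n(\lambda_n)\ge\Phi_n(0)$, so $\Phi_n(\lambda_n)=\|z_n\|^2-\eta_n$. With $b$ and $d$ as in Step 3 for $\lambda=\lambda_n$, inequality (5.7) becomes
$$\|b+(2k_n+1)d\|^2\le3(\eta_n-\eta_{n-1}).$$
Moreover, $2k_n+1\le3a_{n-1}$, and the definition of $r_{n-1}$ gives $|r_{n-1}-\lambda_{n-1}|\le s_{n-1}$. Therefore
$$\lambda_nG_n\le\|\Delta_n\|+\|b\|\le\|\Delta_n\|+\sqrt{3(\eta_n-\eta_{n-1})}+3\|\Delta_{n-1}\|+3(\lambda_{n-1}-\lambda_n)G_{n-1}.$$
The sequences $\{\eta_n\}$ and $\{\lambda_n\}$ converge, so the bounds in both cases tend to zero. □

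**Corollary 5.3.** *Let $n,N\ge1$ and $\dim H>n$. The least constant $K$ for which some residual method with $n$ evaluations guarantees $\|V(y)\|\le K\|A\|R$ on every consistent SFPMOS in $H$ with $N$ output sets is $K=1/\tau_n$. Algorithm 5.1 attains it without being given $\|A\|$, $R$ or $n$.*

*Proof.* Theorem 5.2 shows that $1/\tau_n$ is admissible. By Theorem 3.2(1), every admissible $K$ satisfies $K\sqrt{1+M^2}\ge M/\tau_n$ for all $M>0$. Let $M\to\infty$. □

## 6. COMPARISON WITH OTHER METHODS

We first show that (1.1) misses the optimal order under both stepsize rules, even if its best iterate is returned. The second example adapts the zigzag between two half-planes studied by Pang [17].

**Proposition 6.1.** *For every $n\ge1$ and each rule in (1.2), there is a consistent SFPMOS with $\dim H\le2$ and $R=1$ on which (1.1) satisfies*
$$\min_{0\le j\le n}\|V(x_j)\|\ge\frac{\|A\|R}{2\sqrt{8n+27}}.$$

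*Proof.* For rule (a), take $H=C=H_1=\mathbb R$, $A_1=\sigma=(2n)^{-1/2}$, $Q_1=\{0\}$ and $x_0=1$. Then $x_{j+1}=(1-r_j\sigma^2)x_j$ with $r_j\le1$. Hence $x_j\ge1/2$ for $j\le n$, and
$$\|V(x_j)\|\ge\frac\sigma2=\frac{\|A\|}{2\sqrt{2n+1}}.$$

For rule (b), take $H=C=\mathbb R^2$, $x_0=0$, $M=2\sqrt{n+1}$ and $N=3$. Let $Q_i=[1,\infty)$ and $A_ix=\langle b_i,x\rangle$, where
$$b_1=(1,M),\qquad b_2=(1,-M),\qquad b_3=\frac{(4M^2-2,\,-6M)}{M^2+1}.$$
Since $\|b_3\|\le4$, we have $\|A\|^2\le8n+27$. The third constraint holds at every point $(s,t)$ with $s\ge1/2$ and $|t|\le1/(2M)$. The first two force $s\ge1$. Thus $x^\dagger=(1,0)$ and $R=1$. Direct calculation gives $\|V(x_0)\|=\sqrt3$ and $x_1=(1/2,-1/(2M))$.

Suppose that $x_j=(s,-(1-s)/M)$ with $1/2\le s<1$. Only the first constraint is violated, $\|V(x_j)\|=2(1-s)$, and the first half-space in (1.1) is $\{u:\langle b_1,u\rangle\ge1\}$. The two boundary lines in (1.1) meet at $(s',(1-s')/M)$, where
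$$s'=s+\frac{2(1-s)^2}{1-s+M^2s},\qquad s<s'<1,\qquad s'-s\le\frac1{M^2}.$$
This point is a nonnegative combination of $x_j$ and $b_1$, so it equals $x_{j+1}$. The case of a positive second coordinate is symmetric. Hence $s<3/4$ and $\|V(x_j)\|\ge1/2$ for $1\le j\le n$. □

Finally, we show that Theorem 3.2 does not extend to methods that may project arbitrary points onto $Q$. The iteration used is not new. It is a preconditioned Peaceman–Rachford iteration with averaging; compare the over-relaxed primal-dual method in [4].

**Proposition 6.2.** *If the SFPMOS is consistent, $\|A\|$ is known, and $P_Q$ may be evaluated at arbitrary points, then $n$ evaluations suffice to find $y$ with $\|V(y)\|\le\|A\|R/(2n+1)$.*

*Proof.* Put $\lambda=\|A\|^{-2}$, $B=I-\lambda AA^*$, $z_0=x_0$ and $\zeta_0=0$. Iterate
$$b_j=Az_j+B\zeta_j,\qquad h_j=b_j-P_Qb_j,\qquad z_{j+1}=z_j-2\lambda A^*h_j,\qquad\zeta_{j+1}=2h_j-\zeta_j.$$
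At step $j$, the quantity $\|z_j-x^\dagger\|^2+q_\lambda(\zeta_j)$ changes by $4\lambda\langle h_j,Ax^\dagger-P_Qb_j\rangle\le0$. It is therefore at most $R^2$. Also,
$$2P_Qb_j=A(z_j+z_{j+1})+B(\zeta_j-\zeta_{j+1}).$$
For $y=(z_0+2z_1+\dots+2z_n)/(2n+1)$, convexity of $Q$ gives
$$(2n+1)\|V(y)\|\le\Big\|(2n+1)Ay-Ax^\dagger-2\sum_{j<n}P_Qb_j\Big\|=\|A(z_n-x^\dagger)+B\zeta_n\|.$$
By (2.4) with $d=z_n-x^\dagger-\lambda A^*\zeta_n$ and $\zeta=\zeta_n$, the right side is at most $\|A\|R$. □

By Lemma 2.2, using only the residuals thus raises the worst-case bound by a factor of at least $(2n+1)/\tau_n$ when $\dim H>n$. This factor exceeds $1$ for every $n\ge2$ and tends to $\sqrt2$.
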